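# Computing the likelihood for two-way group testing: typical data and the worst case

Claude

*Autonomous unpublished manuscript*

SUMMARY: When pools overlap and assays err, the likelihood and the E-step of group testing regression are sums over exponentially many unobserved statuses. We study their computation when each of $N$ specimens enters at most two pools, as in array testing, and the sensitivities and specificities are known and bounded away from one. Our main result concerns assays fixed in advance. With high probability over data drawn from the model, a sequential Gibbs sampler reaches the posterior in total variation, and approximates the likelihood, in polynomial time. This holds for every such design, all pool sizes and all individual risks. The conclusion extends to outcome-dependent individual retesting if two pools share at most one specimen, the expected number of infections per pool is at most a constant below one, and risks are at most a small multiple of $1/\log N$. For arbitrary data there is instead a sharp threshold. The likelihood can be approximated in polynomial time if $\mathrm{Sp}/(1-\mathrm{Se})<1+e^2$, and approximation is NP-hard if $\mathrm{Sp}/(1-\mathrm{Se})>1+e^2$.

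KEY WORDS: Array testing; Computational threshold; Correlation decay; Gibbs sampler; Group testing.

## 1. Introduction

Screening laboratories often place a specimen in two pools. Array testing assays the rows and columns of a grid (Phatarfod and Sudbury, 1994; Kim et al., 2007), and double pooling uses two partitions of the sample (Broder and Kumar, 2020). The overlap saves assays, but it couples the unobserved disease statuses. Gregory et al. (2019) developed penalized logistic regression for general protocols and noted that the likelihood of one $d\times d$ array has $2^{d^2}$ terms. Their oracle theory concerns the exact likelihood, while for arrays they simulate both the likelihood and the E-step. Xie (2001), Zhang et al. (2013) and McMahan et al. (2017) also rely on Markov chain Monte Carlo. We ask whether these quantities can be computed efficiently as the design grows.

Existing work answers parts of this question. Sequential Monte Carlo and belief propagation perform well in experiments (Cuturi et al., 2020; Coja-Oghlan et al., 2021), and efficient decoders are known for specially constructed random designs (Coja-Oghlan et al., 2024). If all pools test positive, the posterior is a weighted edge cover model, for which efficient algorithms exist (Liu et al., 2014; Chen et al., 2021; see also Chen et al., 2026). If all pools test negative, it is equivalent to a ferromagnetic two-spin system, and the known algorithms restrict the parameters (Guo and Lu, 2018; Feng et al., 2026). To our knowledge, no polynomial guarantee covers arbitrary two-way designs with accurate but imperfect assays.

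We show that no guarantee can hold for all data sets with such assays, unless NP = RP. Our main theorem shows that the hard data sets are nevertheless unlikely under the model, for every nonadaptive two-way design. The design need not be random, sparse or free of short cycles, and the risks are arbitrary. A second theorem covers large, lightly loaded arrays with outcome-dependent retesting.

The main proof compares two posterior draws with a fixed sum, a device used by Jerrum and Sinclair (1989) and McQuillan (2013). It expands their disagreement along paths, in the spirit of Fisher (1967). The new step is to average over one assay result at each step of a path. The unknown normalizing constant is monotone in that result, and this forces the expansion to contract on every design. We then chain warm starts using weak Poincaré inequalities, as do El Alaoui et al. (2023) and Huang et al. (2024).

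## 2. Two-way group testing and the likelihood

Let $Y_1,\dots,Y_N$ be independent statuses with risks $p_i=P(Y_i=1)\in(0,1)$, where $N\ge2$. In logistic regression, $\operatorname{logit}p_i=\alpha+X_i^T\beta$, and we condition on the covariates. Nonempty pools $\mathcal P_1,\dots,\mathcal P_M$ are fixed in advance. Pool $v$ has true status $Z_v=\max_{i\in\mathcal P_v}Y_i$ and is assayed once, with result $z_v\in\{0,1\}$. Each individual in a set $\mathcal R$ is then assayed once, where $\mathcal R$ may be any function of the pool results. Assay errors are independent given $Y$, and each assay has its own known sensitivity Se and specificity Sp.

Write $\mathcal D$ for all the results, $L=P(\mathcal D)$ for the likelihood, and $\mu=P(Y\in\cdot\mid\mathcal D)$ for the posterior. The E-step requires the probabilities $\mu(Y_i=1)$. Define

$$f_v=P(z_v\mid Z_v=1),\qquad c_v=\frac{P(z_v\mid Z_v=0)}{P(z_v\mid Z_v=1)},\qquad r_v=\mathrm{Se}_v+\mathrm{Sp}_v-1 .$$

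Let $\omega_i=p_i/(1-p_i)$. Let $\xi_i$ be the likelihood ratio of the retest of $i$ for $Y_i=1$ against $Y_i=0$, with $\xi_i=1$ if $i\notin\mathcal R$. Then

$$\mu(y)\propto\prod_i(\omega_i\xi_i)^{y_i}\prod_v c_v^{\,1-Z_v(y)} .\tag{1}$$

We assume the following throughout.

**(A.1)** Each individual belongs to at most two pools.

**(A.2)** For some $\kappa\in(0,1/4]$, every assay has $\mathrm{Se}+\mathrm{Sp}\ge1$ and $\max(\mathrm{Se},\mathrm{Sp})\le1-\kappa$.

Thus there are at most $3N$ assays, and each result has probability at least $\kappa$ given $Y$. Our results for typical data use one of two further assumptions.

**(A.3)** The set $\mathcal R$, possibly empty, does not depend on the pool results.

**(A.4)** Two pools share at most one individual, and $\sum_{i\in\mathcal P_v}p_i\le1-\kappa$ for every $v$.

## 3. Gibbs sampler for the E-step

Order the $K$ assays with the pools first and the retests by index. Let $\mu_k$ be the posterior given the first $k$ results. Algorithm 1 introduces the results one at a time, as in Chopin (2002).

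> **Data:** risks, design, results $\mathcal D$, run length $t$.
>
> 1. Draw $Y^{(0)}$ from the prior.
> 2. For $k=1,\dots,K$, start at $Y^{(k-1)}$ and repeat $t$ times: choose $i$ uniformly and redraw its status from its full conditional under $\mu_k$. Call the final state $Y^{(k)}$.
>
> **Result:** $Y^{(0)},\dots,Y^{(K)}$.

**Algorithm 1:** Sequential Gibbs sampler.

The full conditionals are explicit from (1). Let $e_t(\mathcal D)$ be the maximum over $k$ of the total variation distance between $\mu_k$ and the law of $Y^{(k)}$ given $\mathcal D$.

## 4. Technical results

The proofs are in the Appendices. We write $\mathbb E$ for expectation under the model. Let $y^{j,0}$ and $y^{j,1}$ denote $y$ with coordinate $j$ set to 0 and 1. For $F:\{0,1\}^N\to[0,1]$, put $\nabla_jF(y)=F(y^{j,1})-F(y^{j,0})$ and

$$\mathcal G_\mu(F)=\sum_j\sum_{y:\,y_j=0}\min\{\mu(y^{j,0}),\mu(y^{j,1})\}\,|\nabla_jF(y)| .$$

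Let $d(i,j)$ be the distance in the graph that joins individuals who share a pool. The key lemma shows that posterior correlations decay on average, uniformly over designs and risks.

**Lemma 1:** *Assume (A.1) and (A.2), with no retests and arbitrary risks in $[0,1]$. For every $i$ and every integer $n\ge1$:*

*(1)* $\displaystyle \mathbb E\sum_{j:\,d(i,j)\ge n}|\mathrm{Cov}_\mu(Y_i,Y_j)|\le\kappa^{-2}(1-2\kappa)^n\,\mathbb E\,\mathrm{Var}_\mu(Y_i)$.

*(2) There is $R(\mathcal D)\ge0$ with $\mathbb ER\le(1-2\kappa)^n/\kappa$ such that, for all $F:\{0,1\}^N\to[0,1]$,*

$$|\mathrm{Cov}_\mu(Y_i,F)|\le\kappa^{-n-3}\mathcal G_\mu(F)+R(\mathcal D).$$

Below, $\varepsilon\in(0,1/2)$. Our main result is the following.

**Theorem 1:** *Under (A.1), (A.2) and (A.3), there is a constant $C$, depending only on $\kappa$, such that $\mathbb E\,e_t(\mathcal D)\le\varepsilon$ whenever $t\ge(N/\varepsilon)^C$.*

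The usual array protocol retests the intersections of positive rows and columns, so it violates (A.3). The next result allows any retesting rule.

**Theorem 2:** *Under (A.1), (A.2) and (A.4), there is a constant $C$, depending only on $\kappa$, such that $\mathbb E\,e_t(\mathcal D)\le\varepsilon$ whenever $t\ge(N/\varepsilon)^C$ and $\max_ip_i\le1/\{C\log(N/\varepsilon)\}$.*

**Remark 1:** Theorem 2 covers large $d\times d$ arrays with risks $O(1/d)$ and at most $1-\kappa$ expected infections in each row and column. We do not know whether its conclusion holds for outcome-dependent retesting with unrestricted risks.

For arbitrary data the answer depends on the accuracy of the assay.

**Theorem 3:** *(1) Assume (A.1), (A.2), and $\mathrm{Sp}_v/(1-\mathrm{Se}_v)\le\bar c<1+e^2$ for all pools. There is $C=C(\kappa,\bar c)$ such that $e_t(\mathcal D)\le\varepsilon$ for every data set and retesting rule whenever $t\ge(N/\varepsilon)^C$.*

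*(2) Fix rational $\mathrm{Se},\mathrm{Sp}\in(0,1)$, common to all assays, with $\mathrm{Sp}/(1-\mathrm{Se})>1+e^2$. Given a square array, rational risks and the results, it is NP-hard to approximate $L$ within a factor of 2. This holds with no retests, and with any retesting rule computable in polynomial time.*

**Remark 2:** The pool accuracies 0.92 and 0.96 simulated by Gregory et al. (2019) give the ratio $12>1+e^2\approx8.39$. Thus Theorem 1 applies where the worst case is intractable. The constant $e^2$ is the weak-interaction limit of the ferromagnetic threshold of Guo and Lu (2018). Theorem 3 shows that positive pools do not lower that threshold, and that they produce NP-hardness above it.

**Remark 3:** Our exponents are large, so the theorems do not recommend practical run lengths. Small arrays can be handled exactly by the expansion of Heckerman (1989). Write each row factor in (1) as $1+(c_v-1)1\{Z_v=0\}$ and expand. The columns then factorize, which gives $L$ in $O(d^22^d)$ operations.

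## 5. Computing the likelihood and the penalized estimator

**Corollary 1:** *Under the conditions of Theorem 1, or of Theorem 2 with a larger $C$, repeated runs of Algorithm 1 estimate $\log L$ and all $\mu(Y_i=1)$ within $\varepsilon$, in time polynomial in $N/\varepsilon$. The success probability, over the data and the algorithm, is at least $1-\varepsilon$. Under the conditions of Theorem 3(1), the same holds for every fixed data set.*

In regression the likelihood is needed at parameters $\vartheta=(\alpha,\beta)$ other than the true value $\vartheta_0$, which may depend on $N$. Let

$$\Psi(\vartheta)=-\log L(\vartheta)+\mathrm{pen}(\beta),$$

where the penalty is computable in polynomial time and nondecreasing in each $|\beta_j|$. The adaptive elastic net is an example.

**Corollary 2:** *Let the covariates be bounded and of fixed dimension, and assume (A.1) and (A.2) with fixed $\kappa$. At $\vartheta_0$, assume either (A.3), or (A.4) with $\max_ip_i=o(1/\log N)$. Let $1/N\le\delta_N\to0$ satisfy $\delta_N^2\sum_ip_i=O(\log N)$. Given $\delta_N$ and an estimator $\tilde\vartheta$ with $P(\|\tilde\vartheta-\vartheta_0\|\le\delta_N)\to1$, one can compute in polynomial time a point $\hat\vartheta$ such that, with probability tending to one,*

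$$\Psi(\hat\vartheta)\le\inf_{\|\vartheta-\vartheta_0\|\le\delta_N}\Psi(\vartheta)+1/N .$$

**Remark 4:** The choice $\delta_N=(\log N/N)^{1/2}$ always meets the conditions on $\delta_N$. That ball contains any root-$N$ consistent local minimizer with probability tending to one. We make no claim about global minimization, or about EM started far from $\vartheta_0$.

## Appendix A. From covariance bounds to sampling

For each $i$, write $\mu'=\mu(\cdot\mid Y_1,\dots,Y_{i-1})$. A *truncation* of a protocol stops it after at most $k$ assays. Truncation preserves all our assumptions.

**Lemma A.1:** *Suppose that, for every truncation, every $i$ and all $F$ with values in $[0,1]$,*

$$|\mathrm{Cov}_{\mu'}(Y_i,F)|\le\Lambda\,\mathcal G_{\mu'}(F)+R_i,\qquad \mathbb ER_i\le\delta,\tag{2}$$

*where $R_i\ge0$ depends only on the data and $Y_1,\dots,Y_{i-1}$. Then*

$$\mathbb E\,e_t\le3N\kappa^{-1/2}\,(2N^2\Lambda t^{-1/2}+2N\delta)^{1/2}.$$

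*If $R_i\le\delta$ always, this bounds $e_t$ for every data set.*

*Proof.* We use the martingale method of Lu and Yau (1993). The increments of $E_\mu(F\mid Y_1,\dots,Y_i)$ are at most 1 in absolute value, and their conditional absolute mean is $2|\mathrm{Cov}_{\mu'}(Y_i,F)|$. Also $E_\mu\mathcal G_{\mu'}(F)\le\mathcal G_\mu(F)$. Hence

$$\mathrm{Var}_\mu F\le2N\Lambda\,\mathcal G_\mu(F)+R,\qquad R=2\sum_iE_\mu R_i,\qquad \mathbb ER\le2N\delta .$$

Let $P$ be the Gibbs kernel for $\mu$. Since

$$\mu(y^{j,0})P(y^{j,0},y^{j,1})\ge\min\{\mu(y^{j,0}),\mu(y^{j,1})\}/(2N),$$

Cauchy–Schwarz gives $\mathcal G_\mu(F)\le N\{2\langle F,(I-P)F\rangle_\mu\}^{1/2}$. The kernel is an average of projections, so its spectrum lies in $[0,1]$, where $x^{2t}(1-x)\le1/(2t)$. Therefore $\mathcal G_\mu(P^tF)\le Nt^{-1/2}$.

Apply this with $\mu=\mu_k$. By (A.2), $\mu_{k-1}\le\mu_k/\kappa$. For any indicator $F$,

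$$|\mu_{k-1}(P^tF)-\mu_k(F)|^2\le\kappa^{-1}\mathrm{Var}_{\mu_k}(P^tF)\le\kappa^{-1}(2N^2\Lambda t^{-1/2}+R).$$

Markov kernels do not increase total variation, so the errors of the at most $3N$ stages add. Jensen's inequality completes the proof. ∎

It therefore suffices to establish (2) with $\delta\le\kappa\varepsilon^2/(36N^3)$ and $\Lambda$ polynomial in $N/\varepsilon$.

## Appendix B. Proofs of Lemma 1 and Theorem 1

**Step 1: two posterior draws.** Given the results $z$, draw $y$ and $y'$ independently from $\mu$. Put $u=y+y'$, $I=\{j:u_j=1\}$, and $s_j=y_j-y_j'\in\{\pm1\}$ for $j\in I$. Add a dummy sign $s_*$, and let $\langle\cdot\rangle$ denote the uniform average over all signs. Let $A_B(s)$ be the indicator that $s$ is constant on $B$, with $A_\emptyset=1$.

Call pool $v$ *active* if it meets $I$ and contains no $j$ with $u_j=2$. For an inactive pool, $P(z_v\mid y)P(z_v\mid y')$ does not depend on $s$. An active pool is infected in exactly one draw if $s$ is constant on $B_v=I\cap\mathcal P_v$, and in both draws otherwise. For an active pool the product therefore equals $f_vg_v$, where

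$$g_v=\begin{cases}\mathrm{Se}_v-r_vA_{B_v}(s),&z_v=1,\\ 1-\mathrm{Se}_v+r_vA_{B_v}(s),&z_v=0.\end{cases}$$

The product of the two prior probabilities depends only on $u$, and $L(z)=(\prod_vf_v)\,E_{\rm prior}\prod_vc_v^{1-Z_v}$. With $W=\prod_{v\text{ active}}g_v$, it follows that for any function $G$,

$$L(z)\,E_{\mu\otimes\mu}G=\sum_u\Phi_u(z)\langle GW\rangle,\qquad \Phi_u(z)=\frac{h_u(z)}{E_{\rm prior}\prod_vc_v^{1-Z_v}} .\tag{3}$$

Here $h_u\ge0$ does not depend on the results of active pools. We have $c_v\le1$ when $z_v=1$, and $c_v\ge1$ when $z_v=0$. Consequently,

$$\Phi_u(z)\text{ is nondecreasing in }z_v\text{ for every active }v.\tag{4}$$

Write $H(s)=F(y)$. Taking $G=(y_i-y'_i)F(y)$ in (3) gives

$$L(z)\,\mathrm{Cov}_\mu(Y_i,F)=\sum_{u:\,u_i=1}\Phi_u(z)\langle s_iHW\rangle.\tag{5}$$

**Step 2: a path expansion.** Fix $u$ with $u_i=1$. Let $\partial_jH=\{H|_{s_j=1}-H|_{s_j=-1}\}/2$. Every function of the signs is affine in $s_j$, so for any $V$,

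$$\langle s_jHV\rangle=\langle(\partial_jH)V\rangle+\langle H\,\partial_jV\rangle.\tag{6}$$

Let $B=\{j,j_1,\dots,j_d\}$, with $j_1,\dots,j_d$ in a fixed order. If $d=0$, then $\partial_jA_B=0$. If $d\ge1$, then

$$\partial_jA_B=\frac12\sum_{k=1}^dq_k\,s_{j_k}A_{\{j_{k+1},\dots,j_d\}},\tag{7}$$

where $q_k=2^{-k}$ for $k<d$ and $q_d=2^{1-d}$, so that $\sum_kq_k=1$. To see this, let $O_k$ be the indicator that $s_{j_k},\dots,s_{j_d}$ are all $+1$, minus the indicator that they are all $-1$. Then $\partial_jA_B=O_1/2$, $O_d=s_{j_d}$, and $O_k=(s_{j_k}A_{\{j_{k+1},\dots,j_d\}}+O_{k+1})/2$ for $k<d$.

We record repeated use of (6) and (7) in a forest that does not depend on $z$. A node $\gamma$ has a weight $a_\gamma$, a current index $j(\gamma)$, a set of visited pools, and an index set $B_v$ for each active pool. Using these index sets, define

$$W_\gamma=\prod_{v\text{ visited}}r_vA_{B_v}\prod_{v\text{ unvisited}}g_v,\qquad \overline W_\gamma=\prod_{v\text{ visited}}r_v\prod_{v\text{ unvisited}}g_v\ \ge W_\gamma,$$

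where the products run over active pools.

There is one root for each active pool containing $i$. It has weight 1, current index $i$, and no visited pools. Its index sets are the original ones, except that $i$ is replaced by $*$ in the other active pool containing $i$, if there is one. The product rule gives $\langle H\partial_iW\rangle=\sum_{\text{roots }\gamma}\langle H\partial_iW_\gamma\rangle$.

At each node, the current index $j$ lies in at most one index set. If it lies in none, the node has no children. If it lies in $B_v=\{j,j_1,\dots,j_d\}$, the node has $d$ children. Child $k$ marks $v$ as visited, replaces $B_v$ by $\{j_{k+1},\dots,j_d\}$, and has current index $j_k$ and weight $a_\gamma q_k/2$. By (A.1), $j_k$ again lies in at most one index set. The index sets shrink, so the forest is finite.

By (7), with a sign that may depend on $z$,

$$a_\gamma\partial_{j(\gamma)}W_\gamma=\pm\sum_{\gamma'\text{ child of }\gamma}a_{\gamma'}s_{j(\gamma')}W_{\gamma'} .$$

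Write $|\gamma|$ for depth, with roots at depth 0. Iterating with (6) gives

$$|\langle s_iHW\rangle|\le\langle|\partial_iH|W\rangle+\sum_{1\le|\gamma|<n}a_\gamma\langle|\partial_{j(\gamma)}H|\,\overline W_\gamma\rangle+\sum_{|\gamma|=n}a_\gamma\langle\overline W_\gamma\rangle.\tag{8}$$

**Step 3: contraction on average.** Define the *mass* of $\gamma$ as $a_\gamma\sum_z\Phi_u(z)\langle\overline W_\gamma\rangle$. We claim that the children of a node have total mass at most $\rho=1-2\kappa$ times its mass.

If the pool $v$ being expanded was already visited, then $\overline W$ is unchanged and the ratio is $1/2\le\rho$.

Otherwise $\overline W_\gamma=g_vV$, where $V\ge0$ depends on neither $s_j$ nor $z_v$. Every child has $\overline W=r_vV$, and the children's weights total $a_\gamma/2$. Fix all other signs and results. The average $q$ of $A_{B_v}$ over $s_j$ is at most $1/2$, because $d\ge1$. By (4), the values $\Phi^0,\Phi^1$ of $\Phi_u$ at $z_v=0,1$ satisfy $\Phi^0\le\Phi^1$. Apart from a common nonnegative factor, the parent contributes

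$$\Phi^0(1-\mathrm{Se}_v+r_vq)+\Phi^1(\mathrm{Se}_v-r_vq)\ \ge\ \Phi^0+(\Phi^1-\Phi^0)(\mathrm{Se}_v-r_v/2),$$

and the children contribute

$$\frac{r_v}2(\Phi^0+\Phi^1)=r_v\Phi^0+(\Phi^1-\Phi^0)\frac{r_v}2 .$$

By (A.2), $r_v\le\rho$ and $\mathrm{Se}_v-r_v/2=r_v/2+1-\mathrm{Sp}_v\ge r_v/2+\kappa$. Since $r_v/(r_v+2\kappa)\le\rho$, the claim follows.

Each of the at most two roots has $\overline W_\gamma\le W/\kappa$. By (3), their mass summed over $u$ is at most $2\kappa^{-1}P(y_i\ne y_i')=4\kappa^{-1}\mathbb E\mathrm{Var}_\mu(Y_i)$. The mass at depth $m$, summed over $u$, is therefore at most

$$4\kappa^{-1}\rho^m\,\mathbb E\,\mathrm{Var}_\mu(Y_i).\tag{9}$$

**Step 4: conclusion.** For part (1), take $F=Y_j$ and expand to the end of the forest. Then $\partial_kH=1\{k=j\}/2$. A current index at depth $m$ is either the dummy or lies within distance $m$ of $i$. By (5) and (8), the required expectation is at most half the sum of (9) over $m\ge n$. This is the stated bound.

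For part (2), let $R$ be the contribution of the last sum in (8) to the covariance in (5). By (9), $\mathbb ER\le\rho^n/\kappa$. For the other terms, $\overline W_\gamma\le\kappa^{-|\gamma|-1}W$ and $\sum_{|\gamma|=m}a_\gamma\le2^{1-m}$. By (3), these terms contribute at most

$$\tfrac32\kappa^{-n}\sum_jE_{\mu\otimes\mu}\big[1\{y_j\ne y'_j\}\,|\nabla_jF(y)|\big].\tag{10}$$

Indices with $p_j\in\{0,1\}$ contribute nothing. For the others, (1) shows that the full conditional odds of $Y_j$ vary by a factor of at most $\kappa^{-2}$. The marginal odds lie within their range, so

$$\mu(y^{j,0})\mu(Y_j=1)+\mu(y^{j,1})\mu(Y_j=0)\le2\kappa^{-2}\min\{\mu(y^{j,0}),\mu(y^{j,1})\}.$$

Thus (10) is at most $3\kappa^{-n-2}\mathcal G_\mu(F)\le\kappa^{-n-3}\mathcal G_\mu(F)$. This proves Lemma 1. ∎

*Proof of Theorem 1.* Condition on the retest results and on $Y_1,\dots,Y_{i-1}$. By (A.3), the statuses and pool results then follow the model without retests, with updated risks in $[0,1]$. Lemma 1(2) gives (2) with $\Lambda=\kappa^{-n-3}$ and $\delta=\rho^n/\kappa$. Take $n=\lceil(2\kappa)^{-1}\log\{36N^3/(\kappa\varepsilon)^2\}\rceil$ and apply Lemma A.1. ∎

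## Appendix C. Proofs of Theorems 2 and 3(1)

We use a recursion for fixed data, in the style of Weitz (2006). Fix $\mu'$ as in Appendix A. A *submodel* is obtained from $\mu'$ by dropping some pool factors and conditioning some statuses to be zero. Dropping one factor multiplies any probability by at most $1/\kappa$.

Let $\nu$ be a submodel in which pool $v$ is dropped. Let $\Gamma(\nu,v)$ be $\nu(F)$ minus the mean of $F$ after that factor is restored. Put

$$Q=\nu(Z_v=0),\qquad\zeta=\frac{(c_v-1)Q}{1+(c_v-1)Q}.$$

Multiplying numerator and denominator by $f_v$ shows that $|\zeta|\le Q/\kappa$. If $Q=0$, then $\Gamma=0$. Otherwise $\Gamma=\zeta\{\nu(F)-\nu(F\mid Z_v=0)\}$.

In the latter case, list the unfixed members of $v$ as $j_1,\dots,j_d$. Let $\nu_k=\nu(\cdot\mid Y_{j_1}=\dots=Y_{j_k}=0)$ and $x_k=\nu_{k-1}(Y_{j_k}=1)$, so that $Q=\prod_k(1-x_k)$. Let $v_k$ be the other pool of $j_k$, and let $\nu_k'$ be $\nu_k$ with $v_k$ dropped. If that pool is absent or already dropped, put $\nu'_k=\nu_k$ and $\Gamma(\nu'_k,v_k)=0$. Setting $y_{j_k}=1$ maps $\nu'_k$ to $\nu_{k-1}(\cdot\mid Y_{j_k}=1)$. Telescoping gives

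$$\Gamma(\nu,v)=\zeta\sum_kx_k\{\nu'_k(\nabla_{j_k}F)+\Gamma(\nu'_k,v_k)\}.\tag{11}$$

To start the recursion, let $x=\mu'(Y_i=1)$ and let $v,v'$ be the pools of $i$. Obtain $\nu^{(1)}$ from $\mu'(\cdot\mid Y_i=0)$ by dropping $v$, and $\nu^{(2)}$ by also dropping $v'$. Omitting terms for absent pools,

$$\mathrm{Cov}_{\mu'}(Y_i,F)=x(1-x)\{\nu^{(2)}(\nabla_iF)+\Gamma(\nu^{(2)},v')+\Gamma(\nu^{(1)},v)\}.$$

The first term is at most $\kappa^{-2}\mathcal G_{\mu'}(F)$ in absolute value. The other two are roots of a forest whose nodes are pairs $(\nu,v)$. Roots have weight $x(1-x)$, and child $k$ in (11) has $|\zeta|x_k$ times the weight of its parent.

Since $|\zeta|\le Q/\kappa$, for $y$ with $y_{j_k}=0$ we have

$$|\zeta|x_k\nu'_k(y)\le\kappa^{-2}x_k\prod_{l>k}(1-x_l)\,\nu(y),\qquad |\zeta|x_k\nu'_k(y)\le\kappa^{-1}\nu(y^{j_k,1}).\tag{12}$$

The numbers $x_k\prod_{l>k}(1-x_l)$ sum to at most 1. Induction therefore gives

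$$\sum_{|\gamma|=m}a_\gamma\nu_\gamma\le2\kappa^{-2m-2}\mu'.\tag{13}$$

A node has at most one child for each individual. So (13) and the second inequality in (12) bound the gradient terms at depth $m$ by $2\kappa^{-2m-2}\mathcal G_{\mu'}(F)$. As $|\Gamma|\le1$, we obtain

$$|\mathrm{Cov}_{\mu'}(Y_i,F)|\le\kappa^{-2n-3}\mathcal G_{\mu'}(F)+U_n,\qquad U_n=\sum_{|\gamma|=n}a_\gamma,\qquad U_0\le1.\tag{14}$$

The children of a node have at most $|\zeta|S$ times its weight, where $S=-\log Q\ge\sum_kx_k$. If $c_v\le1$, then

$$|\zeta|S=\frac{(1-c_v)S}{e^S-1+c_v}\le1-\kappa.\tag{15}$$

*Proof of Theorem 3(1).* If $c_v>1$, then $|\zeta|S\le\lambda S/(e^S+\lambda)$, where $\lambda=\bar c-1<e^2$. Since $e^S\ge e^2(S-1)$, this function is below 1 for all $S\ge0$. It is continuous and vanishes at infinity, so its supremum is below 1. With (15), this shows that $U_n$ decays geometrically for every data set. Apply (14) and Lemma A.1 with $n=O(\log(N/\varepsilon))$. ∎

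*Proof of Theorem 2.* Let $\bar p=\max_ip_i$, and suppose $\bar p\le\kappa^3/(8n)$. Fix a pool $v$. For $j\in\mathcal P_v$, put $m_j(y)=1/c_{v'}$ if $j$ has another pool $v'$ with no infected member other than possibly $j$. Put $m_j(y)=1$ otherwise. Define

$$T_v(y)=\sum_{j\in\mathcal P_v}\omega_j\xi_jm_j(y),\qquad\mathcal B=\{y:\max_vT_v(y)>1-\kappa/2\}.$$

By (A.4), $\sum_{j\in\mathcal P_v}\omega_j\le1$, so $T_v\le\kappa^{-2}$.

Consider a node $(\nu,v)$ of depth less than $n$ with $Q>0$. Given the statuses outside $v$, the unfixed members of $v$ are independent under $\nu$, because two pools share at most one individual. Their odds are $\omega_j\xi_jm_j$, except for at most $n$ members whose other pool has been dropped. Each of those has odds at most $2\bar p/\kappa$. Jensen's inequality gives

$$S\le\nu(T_v)+2n\bar p/\kappa\le1-\kappa/4+\kappa^{-2}\nu(\mathcal B).$$

When $c_v>1$ we have $|\zeta|\le1$. Together with (13) and (15), this yields $U_{m+1}\le(1-\kappa/4)U_m+2\kappa^{-2m-4}\mu'(\mathcal B)$ for $m<n$. Hence

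$$\mathbb EU_n\le(1-\kappa/4)^n+\kappa^{-2n-3}P(Y\in\mathcal B),\tag{16}$$

where $P$ is the joint law of the true statuses and the data.

It remains to bound this probability. With sums over $j\in\mathcal P_v$,

$$T_v(Y)\le\sum\omega_j(1+\kappa^{-2}p_j)+\kappa^{-2}\sum\omega_j(Y_j-p_j)+\sum\omega_j(1-Y_j)(m_j-1)+\sum\omega_j(1-Y_j)m_j(\xi_j-1).$$

The first sum is at most $1-3\kappa/4$. The second has independent centered terms. So does the third given $Y$, and so does the fourth given $Y$ and the pool results. Indeed, a likelihood ratio has mean one under its denominator, whatever rule selected the retests.

In each centered sum, term $j$ has range at most $\omega_j/\kappa^2$, and $\sum\omega_j^2\le2\bar p$. Hoeffding's inequality at level $\kappa/12$, with a union bound over at most $2N$ pools, gives

$$P(Y\in\mathcal B)\le6N\exp\{-\kappa^6/(144\bar p)\}.$$

Choose $n$ to be a large multiple of $\log(N/\varepsilon)$, and then choose $C$ large. If $\bar p\le1/\{C\log(N/\varepsilon)\}$, then $\bar p\le\kappa^3/(8n)$ and (16) is at most $\kappa\varepsilon^2/(36N^3)$. Now (14) and Lemma A.1 apply. ∎

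## Appendix D. Proof of Theorem 3(2)

Finding the maximum cut size of a simple graph is NP-hard (Garey et al., 1976). We encode its vertices by blocks with two phases, following Sly (2010).

Up to a known factor, $L$ is the sum $\Xi$ of the right side of (1) over $y$. Once the pool results are specified, declare all retests negative and choose the risks to obtain any desired odds $w_i=\omega_i\xi_i$. We may allow zero or irrational odds. Indeed, $0\le\partial\log\Xi/\partial w_i\le\kappa^{-2}$, so positive rational approximations within $2^{-N}$ change $\log\Xi$ by $o(1)$.

Put $\lambda=\mathrm{Sp}/(1-\mathrm{Se})-1>e^2$ and $c=(1-\mathrm{Sp})/\mathrm{Se}<1$. For $b>0$, let $F_k=(1+b)^k-1+c$, and define $J$ and $\psi$ by

$$e^{4J}=F_1^2/(F_0F_2),\qquad e^{4\psi}=F_2/F_0 .$$

Since $F_1^2-F_0F_2=b^2(1-c)$, we have $J>0$. Fix $b$ so small that $\theta=\tfrac12\log\lambda-\psi>1$. For a graph with $h$ vertices, take $n=h^{20}$ and build the array as follows.

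- Each vertex receives a block of $n$ negative rows and $n$ negative columns, with odds $e^{4\theta/n}-1$ in its $n^2$ cells.
- Each edge receives $h^2$ positive columns, called links. A link has odds $b$ in one row of each of the two blocks. No row is used twice.
- Each unused block row and each block column receives a private positive pool. This pool meets it in one cell, with odds $c(e^{2\psi}-1)$.

All other cells have odds zero, and we pad the array to make it square.

Write each negative pool factor as $1+\lambda1\{Z_v=0\}$. Label its two terms $\sigma_v=+1$ and $\sigma_v=-1$, and sum over $y$. A link with $k$ ends labeled $+1$ contributes $F_k$, which is proportional to $\exp\{\psi(\sigma+\sigma')-J\sigma\sigma'\}$. A private pool contributes a multiple of $e^{\psi\sigma}$.

After these fields are absorbed, a block with $A$ rows and $A'$ columns labeled $+1$ has weight proportional to

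$$\exp\{4\theta AA'/n-2\theta(A+A')\}\propto\exp(n\theta mm'),$$

where $m=2A/n-1$ and $m'=2A'/n-1$. Its normalizing constant is a sum of $(n+1)^2$ explicit terms. Thus $\Xi$ is a computable factor times $E\exp(-J\sum_{\rm links}\sigma\sigma')$, where the blocks are independent under $E$.

The marginal law of $m$ is proportional to $\binom nA\cosh^n(\theta m)=\exp\{n\varphi(m)+O(\log n)\}$, with

$$\varphi'(m)=\theta\tanh(\theta m)-\operatorname{artanh}m .$$

Since $\tanh(\theta\,\cdot)$ is increasing, the critical points are its fixed points $0$ and $\pm m_*$. Zero is a local minimum because $\theta>1$. The points $\pm m_*$ are nondegenerate global maxima because $\theta(1-m_*^2)<1$. Therefore $m$ lies within $h^{-5}$ of $\pm m_*$ except with probability $\exp\{-\Omega(h^{10})\}$, and the two signs are equally likely.

Given such an $m$, the labels of the at most $h^3$ linked rows form a sample without replacement. Each pattern has $1+O(h^{-2})$ times its probability under independent signs with mean $\pm m_*$. These probabilities are at least $\exp\{-O(h^3)\}$, so the exceptional event is negligible. Multiplying over the blocks,

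$$E\exp\Big(-J\sum_{\rm links}\sigma\sigma'\Big)=\{1+o(1)\}\,2^{-h}\sum_{\chi\in\{\pm1\}^h}\ \prod_{\text{edges }gg'}(\cosh J-m_*^2\chi_g\chi_{g'}\sinh J)^{h^2}.$$

Up to a computable term, $\log L$ therefore equals

$$h^2\,\mathrm{maxcut}\cdot\log\frac{1+m_*^2\tanh J}{1-m_*^2\tanh J}+O(h).$$

For large $h$, a factor-2 approximation to $L$ determines the maximum cut. ∎

## Appendix E. Proofs of the corollaries

*Proof of Corollary 1.* We have $L=\prod_kE_{\mu_{k-1}}P(k\text{th result}\mid Y)$, a product of at most $3N$ factors in $[\kappa,1]$. Apply the relevant theorem with accuracy $\kappa\varepsilon^2/(24N)$. By Markov's inequality, $e_t\le\kappa\varepsilon/(12N)$ except with probability $\varepsilon/2$.

Estimate the factors and the marginals by averages over polynomially many independent runs. By Hoeffding's inequality, all sampling errors are at most $\kappa\varepsilon/(12N)$ except with probability $\varepsilon/2$. Each log factor then has error at most $\varepsilon/(3N)$, and each marginal has error at most $\varepsilon$. ∎

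*Proof of Corollary 2.* Let $\|\vartheta-\vartheta_0\|\le4\delta_N$. The risks $p_i'$ at $\vartheta$ equal $\{1+o(1)\}p_i$ uniformly. Corollary 1 therefore applies at $\vartheta$, with $\kappa/2$ in place of $\kappa$ and with $\varepsilon=N^{-a}$ for any fixed $a>0$.

Under $\vartheta$, the likelihood ratio of $\vartheta_0$ to $\vartheta$ for $(Y,\mathcal D)$ has second moment

$$\prod_i\Big\{1+\frac{(p_i-p_i')^2}{p_i'(1-p_i')}\Big\}\le\exp\Big\{O\Big(\delta_N^2\sum_ip_i\Big)\Big\}=N^{O(1)}.$$

By Cauchy–Schwarz, the estimate of $\log L(\vartheta)$ fails with probability at most $N^{O(1)-a/2}$ under $\vartheta_0$. The ball of radius $4\delta_N$ contains polynomially many points of the lattice of mesh $N^{-3}$. For large $a$, the estimates at all these points are accurate to $N^{-2}$ with probability tending to one.

Let $\hat\vartheta$ minimize the estimated objective over lattice points within $3\delta_N$ of $\tilde\vartheta$. Suppose $\|\tilde\vartheta-\vartheta_0\|\le\delta_N$, and take any $\vartheta$ within $\delta_N$ of $\vartheta_0$. Rounding its coordinates toward zero gives one of the searched points and does not increase the penalty. The score $\sum_i\{E_\vartheta(Y_i\mid\mathcal D)-p_i'\}(1,X_i^T)^T$ has norm $O(N)$, so rounding changes $\log L$ by $O(N^{-2})$. Hence $\Psi(\hat\vartheta)\le\Psi(\vartheta)+O(N^{-2})$. ∎
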